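# Two Sums Cannot Be Improved, Three Can: Stein's Paradox in Threshold Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Threshold sampling keeps each record of size $x$ independently with probability $\min\{1,x/z\}$ and counts it as $\max\{x,z\}$. We ask whether a collector that holds only the threshold and the sampled records, with their original sizes, can improve on this estimator without losing accuracy on any stream. Accuracy is measured by total mean squared error over a family of subset sums. We show that improvement is possible exactly when the indicator functions of the subsets span at least three dimensions.**

**For a partition of the records by key, we give an explicit estimator that is never worse than the usual one and can be better by an arbitrarily large factor. A second estimator is also never worse, and learns its correction from the sample. With expected sample volume $M$, it comes within $O(z^2\sqrt M\log M)$ of the best bounded-norm linear correction in a given set of bounded, stable features. For integer sizes and threshold, and independent identically distributed keys of finite mean usage, it asymptotically matches the best estimator that knows the traffic distribution.**

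***Index Terms*— Admissibility, Empirical Bayes, Flows, Sampling, Shrinkage, Subset Sums**

## I. Introduction

A stream contains an unknown number of records, and record $i$ has size $x_i>0$ and key $c_i$. In the threshold sampling of Duffield, Lund and Thorup [1], it is selected independently with probability $\min\{1,x_i/z\}$. The usage $X(C)=\sum_{i:c_i\in C}x_i$ of a key set $C$ is estimated by
$$\widehat X(C)=\sum_{i\text{ sampled}:\ c_i\in C}\max\{x_i,z\}.$$
This is the Horvitz–Thompson estimator [2] for these sampling probabilities.

Is there another way to read the same sample that is at least as accurate on *every* stream, and more accurate on some? We show that the answer depends on how many linearly independent sums are requested together.

### A. Motivation

*1) Reports with many classes:* Section II-D of [1] shows that threshold sampling optimizes a combination of volume and variance however the records are later divided into classes. That optimization is confined to unbiased renormalization. Unbiasedness has a visible cost in a report with many light classes, since each of them is reported either as zero or as at least $z$. A single class with one small sampled flow may well have usage near $z$. If thousands of classes have one such flow and almost none have two, most of them are being overestimated.

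*2) Guarantees without a traffic model:* It is easy to reduce the error for an assumed traffic distribution. However, an attraction of threshold sampling is that it needs no such assumption, and measurements are often most valuable when traffic is abnormal. We therefore require that a replacement for $\widehat X$ lose nothing on any stream, of any length.

### B. Contribution

*1) Results:* We prove three theorems.

- A family of subset sums can be improved uniformly if and only if its rank is at least three (Theorem 1). This is a form of Stein's paradox [3] in which the data are fixed and all randomness comes from the sampler.
- For a partition by key, an explicit rule is never worse than $\widehat X$ (Theorem 2). On some streams it beats every unbiased sampling scheme of the same expected volume by an arbitrarily large factor.
- For a partition by key, a correction can be learned from bounded, stable features of the sample without ever doing worse than $\widehat X$ (Theorem 3). The features may use flow sizes, addresses or earlier measurements. For bounded coefficients, the cost of learning has the optimal order in the sample volume, up to a logarithm.

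*2) Scope:* Sampling decisions are independent. The collector knows the original sizes of sampled records, but not the length or total size of the stream. Our guarantees concern the sum of mean squared errors in a report. The new estimators are biased, and an individual entry may become less accurate.

*3) Outline:* Section II develops an unbiased estimate of the gain from any correction. Sections III, IV and V prove the three theorems in turn. Section VI treats other sampling settings and earlier work, and Section VII concludes.

## II. Estimation Theory

### A. Streams, estimators and risk

We measure sizes in units of the threshold, so that $z=1$. In the original units, corrections are multiplied by $z$ and squared errors by $z^2$. Logarithms are natural.

A *stream* is a finite multiset of records with positive real sizes and keys in a finite set $K$. An *estimator* is a function of the multiset of sampled records.

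A record is *small* if $x_i<1$, and we then put $a_i=1-x_i$. The other records are *large*. They are always sampled, so we suppress them in the notation. Let $S$ be the set of sampled small records and $S_c$ those with key $c$. Write $N=|S|$ and $N_c=|S_c|$. For a set $T$ of small records, put
$$V(T)=\sum_{i\in T}a_i .$$
Thus $V(S_c)$ is the amount that renormalization adds to the observed usage of key $c$.

A *report* consists of key sets $C_1,\dots,C_q$. Let $v_c\in\{0,1\}^q$ indicate the sets that contain $c$. The target is $X=\sum_i x_iv_{c_i}$, and $\widehat X$ denotes its usual estimate. The *rank* of the report is the dimension of the span of the $v_c$. It equals the dimension of the span of the indicator functions of the $C_j$.

The *risk* of an estimator $\delta$ on a stream is
$$R(\delta)=\mathsf E\|\delta-X\|^2 .$$
We call $\widehat X$ *admissible* if no estimator has risk at most $R(\widehat X)$ on every stream and smaller risk on some stream.

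Retaining the original sizes is essential. Any list of renormalized records could itself be a stream of large records, on which $\widehat X$ is exact. From renormalized sizes alone, therefore, no uniform improvement is possible at any rank.

### B. Estimating the gain from a correction

Write an estimator as $\widehat X-g(S)$, and define
$$\Gamma_g(S)=2\sum_{i\in S}a_i\langle v_{c_i},\,g(S)-g(S-i)\rangle-\|g(S)\|^2. \tag{1}$$
The following is the Bernoulli version of the risk identities of Stein [4] and Hudson [5].

**Lemma 1:** On every stream, $R(\widehat X)-R(\widehat X-g)=\mathsf E\,\Gamma_g(S)$.

*Proof:* Let $w_i$ indicate that small record $i$ is sampled. Then $\widehat X-X=\sum_i(w_i-x_i)v_{c_i}$. For any function $f$, conditioning on the other indicators gives
$$\mathsf E[(w_i-x_i)f(S)]=x_ia_i\,\mathsf E[f(S\cup\{i\})-f(S-i)]=\mathsf E[w_ia_i(f(S)-f(S-i))].$$
Apply this to each term of the inner product in $2\mathsf E\langle g,\widehat X-X\rangle-\mathsf E\|g\|^2$. ∎

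### C. A difference equation

To make (1) positive, we need functions whose weighted differences are prescribed. We obtain them from a death process, as in the generator approach to Stein's method [6].

Give each record $i\in T$ an independent exponential lifetime of rate $a_i$, and let $T_t$ be the set alive at time $t$. For a set function $f$ with $f(\emptyset)=0$, put
$$h_f(T)=\int_0^\infty \mathsf E f(T_t)\,dt .$$
For nonempty $T$, the first death occurs after mean time $1/V(T)$, and it removes $i$ with probability $a_i/V(T)$. Conditioning on it gives
$$\sum_{i\in T}a_i\big(h_f(T)-h_f(T-i)\big)=f(T). \tag{2}$$

Our main choice of $f$ is
$$d(T)=\max_{i\in T}a_i^2,\qquad d(\emptyset)=0,$$
and we write $h=h_d$. If the records are ordered so that $a_1\ge a_2\ge\cdots$, then
$$h(T)=\int_0^\infty\sum_i a_i^2e^{-a_it}\prod_{j<i}(1-e^{-a_jt})\,dt .$$
For $k$ records with a common value $a$, this is $aH_k$, where $H_k=1+1/2+\dots+1/k$.

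**Lemma 2:** For $i\in T$,
$$0\le h(T)-h(T-i)\le a_i,\qquad \sqrt{d(T)}\le h(T)\le\min\{V(T),\,2H_{|T|}\}.$$

*Proof:* The difference $d(T_t)-d(T_t-i)$ lies in $[0,a_i^2]$ while $i$ is alive, and vanishes afterwards. This proves the first pair of inequalities. Together with $h(\{i\})=a_i$, they give $\sqrt d\le h\le V$.

For the last bound, write
$$d(T_t)=\int_0^1 2\alpha\,\mathbf 1\{a_i>\alpha\text{ for some }i\in T_t\}\,d\alpha .$$
The expected time until all records of rate greater than $\alpha$ have died is at most $H_{|T|}/\alpha$. Integrating over $\alpha$ gives $h(T)\le2H_{|T|}$. ∎

## III. Which Reports Can Be Improved

**Theorem 1:** The estimator $\widehat X$ of a report is admissible if and only if the report has rank at most two.

### A. Rank at most two

We average over a family of random streams, chosen so that the comparison of risks becomes a differential inequality. The last step is the planar argument that goes back to Stein [3].

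*Proof of admissibility:* Let $L$ be the span of the $v_c$. The case $L=\{0\}$ is trivial. Suppose that $\widehat X-g$ is never worse than $\widehat X$, and fix a possible sample $\sigma$. We show that $g(\sigma)=0$.

Let $j$ index the distinct pairs of size and key among the small records of $\sigma$, with associated values $x_j,a_j,v_j$. Consider streams consisting of the large records of $\sigma$ and $n_j\ge0$ records of each type $j$. Their samples are described by counts $k_j$, and the error of $\widehat X$ is
$$\varepsilon=\sum_j(k_j-x_jn_j)v_j .$$
On each such stream,
$$\mathsf E\|g\|^2\le2\,\mathsf E\langle g,\varepsilon\rangle. \tag{3}$$
By Cauchy–Schwarz, this implies $\mathsf E\|g\|^2\le4\mathsf E\|\varepsilon\|^2\le4q\sum_jn_j$.

Now let the $n_j$ be independent Poisson variables with means $\lambda_j/x_j$. The last bound shows that $\mathsf E_\lambda\|g\|^2$ is finite for every $\lambda$. The variables $k_j$ and $n_j-k_j$ are independent and Poisson, with means $\lambda_j$ and $\lambda_ja_j/x_j$. Hence
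$$\mathsf E_\lambda[\varepsilon\mid k]=\sum_ja_j(k_j-\lambda_j)v_j. \tag{4}$$

For $t\in L$, choose
$$\lambda_j=\exp(a_j\langle t,v_j\rangle).$$
Then (4) is exactly the gradient in $t$ of the log probability of $k$.

Let $\mu(t)$ be the orthogonal projection of $\mathsf E_\lambda g$ onto $L$. Apart from the factor $e^{-\sum\lambda_j}$, this expectation is a power series in $\lambda$ that converges absolutely everywhere. We may therefore differentiate it term by term. Averaging (3) yields
$$\|\mu(t)\|^2\le \mathsf E_\lambda\|g\|^2\le2\operatorname{div}\mu(t),\qquad t\in L. \tag{5}$$

Multiply by $\chi^2$, where $\chi$ is Lipschitz with compact support, and integrate by parts. Cauchy–Schwarz gives
$$\int_L\chi^2\|\mu\|^2\le16\int_L\|\nabla\chi\|^2 .$$
Take $\chi=1$ for $\|t\|\le r$, $\chi=0$ for $\|t\|\ge r^2$, and $\chi$ affine in $\log\|t\|$ in between. In dimensions one and two, the right side tends to zero as $r\to\infty$. Thus $\mu=0$, and (5) gives $\mathsf E_\lambda\|g\|^2=0$. Since $\sigma$ has positive probability, $g(\sigma)=0$. ∎

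### B. Rank at least three

*Proof of inadmissibility:* Choose three keys with linearly independent vectors $v_1,v_2,v_3$. Let $u_1,u_2,u_3$ be the dual basis in their span. Let $T_j$ consist of the sampled records of key $j$ with size at most $1/2$.

Take $f(T)=\mathbf 1\{T\ne\emptyset\}$. For a large constant $B$, define on this three-dimensional span
$$\eta=\sum_{j=1}^3h_f(T_j)u_j,\qquad F(\eta)=\frac{\eta}{B+\|\eta\|^2}.$$
Set $g=F(\eta)/2$ if all three $T_j$ are nonempty, and $g=0$ otherwise. In the latter case $\Gamma_g=0$.

Suppose all three are nonempty, and put $W=B+\|\eta\|^2$. Removing $i\in T_j$ replaces $\eta$ by $\eta-\Delta_iu_j$, where $0\le\Delta_i\le1/a_i\le2$. Moreover,
$$2\langle v_j,g(S-i)\rangle=\langle v_j,F(\eta-\Delta_iu_j)\rangle .$$
This holds even if $T_j$ becomes empty, since both sides are then zero.

Within a bounded distance of $\eta$, the second derivatives of $F$ are $O(W^{-3/2})$. Hence
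$$2\langle v_j,g(S)-g(S-i)\rangle=\Delta_i\big(\langle v_j,F'(\eta)u_j\rangle+O(W^{-3/2})\big),$$
with constants that depend only on $v_1,v_2,v_3$. By (2), $\sum_{i\in T_j}a_i\Delta_i=1$. Also,
$$\sum_j\langle v_j,F'(\eta)u_j\rangle=\operatorname{tr}F'(\eta)=\frac3W-\frac{2\|\eta\|^2}{W^2}\ge\frac1W .$$
Since $\|g\|^2\le1/(4W)$, we obtain $\Gamma_g\ge(3/4-O(B^{-1/2}))/W>0$ for sufficiently large $B$.

By Lemma 1, the risk never increases. It decreases whenever each of the three keys has a record of size at most $1/2$. ∎

## IV. Shrinkage over a Key Partition

From here on, the report has one entry $X_c$ for each key, so the $v_c$ are the standard basis vectors. Any partition has this form once its classes are regarded as keys, and it need not be known to the sampler.

### A. An explicit estimator

Put
$$h_c=h(S_c),\qquad D=\sum_cd(S_c),\qquad Q=1+\sum_ch_c^2 .$$
Only keys present in the sample contribute to these sums. Note that $D$ cannot decrease when a record is added to $S$.

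**Lemma 3:** Let $\psi(S)$ be nondecreasing under inclusion, with $0\le\psi\le(D-5/2)^+$. Then the correction $g_c=\psi h_c/Q$ satisfies
$$\Gamma_g\ge\frac{\psi\,(D-5/2)}Q\ge0 .$$

*Proof:* Fix $i\in S_c$. Use primes for values at $S-i$, and put $\Delta=h_c-h_c'\in[0,1]$. Since $\psi'\le\psi$,
$$g_c(S)-g_c(S-i)\ge\psi\left(\frac{h_c}Q-\frac{h_c'}{Q'}\right)=\frac{\psi\Delta}Q\left(1-\frac{h_c'(h_c+h_c')}{Q'}\right). \tag{6}$$
We claim that
$$\frac{h_c'(h_c+h_c')}{Q'}\le\beta_c:=\frac{2h_c^2}Q+\frac12\,\mathbf 1\{h_c^2>Q/2\}.$$

Put $P=Q-h_c^2\ge1$. If $h_c^2\le Q/2$, then $u/(P+u^2)$ increases on $[0,h_c]$. So $h_c'/Q'\le h_c/Q$, which gives the claim. Otherwise, use
$$\frac{h_c'(h_c+h_c')}{Q'}=\frac{2h_c'^2}{P+h_c'^2}+\frac{h_c'\Delta}{P+h_c'^2}\le\frac{2h_c^2}Q+\frac12 .$$

At most one key has $h_c^2>Q/2$, so $\sum_c\beta_c\le5/2$. Multiply (6) by $a_i$ and sum over $i$. By (2) and $d\le1$, the sum is at least
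$$\frac\psi Q\sum_cd(S_c)(1-\beta_c)\ge\frac{\psi(D-5/2)}Q .$$
Finally, $\|g\|^2\le\psi^2/Q\le\psi(D-5/2)/Q$. Substituting in (1) proves the lemma. ∎

**Theorem 2:** Define
$$\widetilde X_c=\widehat X_c-\frac{(D-5/2)^+}{Q}\,h_c .$$
On every stream,
$$R(\widetilde X)\le R(\widehat X)-\mathsf E\,\frac{\big((D-5/2)^+\big)^2}{Q}.$$
Moreover, $0\le\widehat X_c-\widetilde X_c\le\min\{V(S_c),2H_{N_c}\}$ for every key and every sample.

*Proof:* Apply Lemmas 1 and 3 with $\psi=(D-5/2)^+$. By Lemma 2, $Q\ge1+D$. The correction is therefore at most $h_c$, which Lemma 2 bounds as stated. ∎

The improvement is strict as soon as three keys each have a flow smaller than $z/12$. No key is reported below its observed usage, and a key with many sampled flows moves by only a logarithmic multiple of $z$.

### B. Comparison with unbiased schemes

**Corollary 1:** Suppose that all records are small and have distinct keys. Then
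$$R(\widetilde X)\le\sum_ix_i^2(1-x_i)+\frac{49}{16}.$$
Any sampling scheme with the same expected volume, whose estimates are unbiased and vanish on unsampled records, has risk at least $\sum_ix_i(1-x_i)$.

*Proof:* The missed records contribute $\sum_ix_i^2(1-x_i)$ to $R(\widetilde X)$. A sampled record has $h_c=a_i$, so $Q=1+D$ and its error is at most $7a_i/(2+2D)$. These errors have squared sum at most $49D/(2+2D)^2\le49/16$.

If an unbiased scheme samples record $i$ with probability $\pi_i$, Cauchy–Schwarz gives it variance at least
$$x_i^2/\pi_i-x_i^2\ge2x_i-\pi_i-x_i^2 .$$
Now sum over $i$ and use $\sum_i\pi_i=\sum_ix_i$. ∎

For many records of size $\epsilon$, the ratio of the two bounds tends to $\epsilon$. The lower bound applies in particular to priority sampling [7] and VarOpt [8] with their unbiased estimators.

## V. Learning the Correction from the Sample

Theorem 2 moves the estimates in one prescribed direction. The best correction may be quite different. For example, if all keys have similar usage, a key with unusually few sampled flows should be moved upwards. We now let the sample choose the correction.

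### A. Features

Let $\phi_c(T)$ be a vector in a real Hilbert space, describing key $c$ when its sampled small records are $T$. It may also depend on the large records and on information fixed before sampling. We require, for all sets $T$ that can occur,
$$\|\phi_c(T)\|\le1,\qquad \sum_{i\in T}a_i\|\phi_c(T)-\phi_c(T-i)\|\le d(T). \tag{7}$$
Each coefficient vector $\theta$ defines an estimator
$$\delta^\theta_c=\widehat X_c-\langle\theta,\phi_c(S_c)\rangle .$$

As an example, take orthonormal vectors $\mathbf e_k$ and set
$$\phi_c(T)=\frac{V(T)}{2(|T|+1)^2}\,\mathbf e_{|T|}.$$
For nonempty $T$, the sum in (7) is at most $V(T)^2/|T|^2\le d(T)$. The estimators $\delta^\theta$ then include every rule that multiplies the extrapolated usage $V(S_c)$ by a function of $N_c$, provided that function equals one for all large counts.

### B. The estimator and its guarantee

Define
$$b=\sum_c\sum_{i\in S_c}a_i\big(\phi_c(S_c)-\phi_c(S_c-i)\big),\qquad A=\sum_c\phi_c(S_c)\otimes\phi_c(S_c),$$
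and let $G(\theta)=2\langle b,\theta\rangle-\langle\theta,A\theta\rangle$. For fixed $\theta$, Lemma 1 gives
$$R(\widehat X)-R(\delta^\theta)=\mathsf E\,G(\theta). \tag{8}$$

We maximize $G$ with a penalty whose shape comes from parameter-free online learning [9], [10]:
$$\omega_N(t)=12\sqrt N\,\big(1+t+\log(1+Nt)\big),\qquad \Omega_N(\theta)=\int_0^{\|\theta\|}\omega_N(t)\,dt .$$
Let $\widehat\theta(S)$ maximize $G-2\Omega_N$. For $N\ge1$ this function is strongly concave, so the maximizer exists and is unique. For $N=0$ we take the maximizer $\widehat\theta=0$. Our estimator is
$$X^*_c=\widehat X_c-\langle\widehat\theta,\phi_c(S_c)\rangle-\frac{\min\{1,(D-5/2)^+\}}{Q}\,h_c. \tag{9}$$

**Theorem 3:** Suppose the features satisfy (7). On every stream, with $M$ its expected sample volume,
$$R(X^*)\le\inf_\theta\Big\{R(\delta^\theta)+24\sqrt M\,\|\theta\|\big(\|\theta\|+\log(e+eM)\big)\Big\}. \tag{10}$$
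In particular, taking $\theta=0$ gives $R(X^*)\le R(\widehat X)$.

The comparison vector in (10) may be chosen with full knowledge of the stream. Fitting $\widehat\theta$ and applying it on the same sample has a cost. We show that the penalty covers all of this cost except a term of order $1/\sqrt N$. The shrinkage term in (9) gains enough to pay for the rest.

### C. Stability of the fitted coefficients

Call $S$ *active* if $\widehat\theta(S)\ne0$, or if $\widehat\theta(S-i)\ne0$ for some $i\in S$.

**Lemma 4:** If $S$ is active, then $N\ge145$ and $D>12\sqrt{N-1}$. Furthermore, with $t=\|\widehat\theta(S)\|$, every $i\in S$ satisfies
$$2N\|\widehat\theta(S)-\widehat\theta(S-i)\|\le1.1\left(t\sqrt N+\frac1{\sqrt N}\right).$$

*Proof:* Put $m=N-1$. By (7), $\|b\|\le D\le N$. The maximizer is nonzero only if $\|b\|>12\sqrt N$. Apply these facts to whichever of $S$ and $S-i$ has a nonzero maximizer. Since $D$ is monotone, we get $m\ge144$ and $D>12\sqrt m$.

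Fix $i$, and use primes for values at $S-i$. Write $\theta,\theta'$ for the two maximizers and $s=\|\theta-\theta'\|$. Only one key changes, so (7) gives
$$\|b-b'\|\le2,\qquad\|A-A'\|\le1 .$$
For real $y\ge144$, the bound $\log(1+yt)\le\log y+t$ gives
$$\frac{\partial\omega_y(t)}{\partial y}\le\frac6{\sqrt y}(3+2t+\log y)\le4+t .$$
Thus $0\le\omega_N(t)-\omega_m(t)\le4+t$.

By optimality, $\xi=b-A\theta$ is a subgradient of $\Omega_N$ at $\theta$, and $\xi'=b'-A'\theta'$ is a subgradient of $\Omega_m$ at $\theta'$. Since the penalties are radial,
$$\bar\xi=\frac{\omega_m(t)}{\omega_N(t)}\,\xi$$
is a subgradient of $\Omega_m$ at $\theta$. This includes the case $\theta=0$. As $\|\xi\|\le\omega_N(t)$, we have $\|\bar\xi-\xi\|\le4+t$. Now
$$\bar\xi-\xi'=(\bar\xi-\xi)+(b-b')-(A-A')\theta-A'(\theta-\theta'),$$
and $A'$ is positive semidefinite. Therefore
$$\langle\bar\xi-\xi',\theta-\theta'\rangle\le(6+2t)s. \tag{11}$$

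Both maximizers lie in the ball of radius $t+s$. Put $u=t+s+1/m$, and let
$$\kappa=12\sqrt m\,(1+1/u)$$
be the derivative of $\omega_m$ at $t+s$. By concavity, $\omega_m(r)-\kappa r$ is nonnegative and nondecreasing on $[0,t+s]$. Hence $\Omega_m-\kappa\|\cdot\|^2/2$ is convex on the ball, and the left side of (11) is at least $\kappa s^2$. It follows that
$$s\le\frac{(6+2t)u}{12\sqrt m\,(1+u)}\le\frac u{2\sqrt m},\qquad\text{so}\qquad s\le\frac{t+1/m}{2\sqrt m-1}.$$
For $m\ge144$ we have $2\sqrt m-1\ge1.9\sqrt N$ and $N/m\le145/144$. These give the stated bound. ∎

*Proof of Theorem 3:* Write the correction in (9) as $g=\gamma+g^0$, where $\gamma_c=\langle\widehat\theta,\phi_c(S_c)\rangle$. We show that, for every sample,
$$\Gamma_g\ge G(\widehat\theta)-2\Omega_N(\widehat\theta). \tag{12}$$

If $S$ is not active, the right side is zero, and $\Gamma_g=\Gamma_{g^0}\ge0$ by Lemma 3.

Suppose $S$ is active, and put $t=\|\widehat\theta(S)\|$. From (1),
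$$\Gamma_g=\Gamma_\gamma+\Gamma_{g^0}-2\langle\gamma,g^0\rangle .$$
We bound the three terms in turn. First, by Lemma 4,
$$\begin{aligned}
\Gamma_\gamma&=G(\widehat\theta)+2\sum_{i\in S}a_i\big\langle\widehat\theta(S)-\widehat\theta(S-i),\,\phi_{c_i}(S_{c_i}-i)\big\rangle\\
&\ge G(\widehat\theta)-1.1\,t\sqrt N-1.1/\sqrt N .
\end{aligned}$$
Second, Cauchy–Schwarz gives $H_k^2\le2k$, so Lemma 2 yields $Q\le1+8N\le9N$. By Lemmas 3 and 4,
$$\Gamma_{g^0}\ge\frac{12\sqrt{N-1}-5/2}{9N}\ge\frac{11}{9\sqrt N}>\frac{1.1}{\sqrt N}.$$
Third, at most $N$ of the $h_c$ are nonzero, so
$$2|\langle\gamma,g^0\rangle|\le\frac{2t\sum_ch_c}Q\le\frac{2t\sqrt{N(Q-1)}}Q\le t\sqrt N .$$
Together these give $\Gamma_g\ge G(\widehat\theta)-2.1\,t\sqrt N$. Since $\Omega_N(\widehat\theta)\ge12t\sqrt N$, (12) follows.

By the definition of $\widehat\theta$, inequality (12) remains true with any fixed $\theta$ on its right side. Take expectations, and use Lemma 1 and (8):
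$$R(X^*)\le R(\delta^\theta)+2\,\mathsf E\,\Omega_N(\theta). \tag{13}$$
From $\log(1+Nr)\le\log(1+N)+r$ we get
$$2\Omega_N(\theta)\le24\sqrt N\,\|\theta\|\big(\|\theta\|+\log(e+eN)\big). \tag{14}$$
Now (10) follows from $\mathsf EN\le M$, Cauchy–Schwarz, and the concavity of $\log^2$ on $[e,\infty)$. ∎

### D. Matching an estimator that knows the traffic distribution

For this subsection, suppose that the sizes and the threshold $z$ are integers in the original units, as they are for byte counts. In our units, every small record then has $a_i\ge1/z$.

Let $\sigma$ be the multiset of all sampled sizes of a key. It has countably many possible values, to which we assign orthonormal vectors $\mathbf e_\sigma$. Take
$$\phi_c(T)=\frac{\mathbf e_\sigma}{2z(|T|+1)}. \tag{15}$$
The sum in (7) is at most $\max_ia_i/z\le d(T)$, so Theorem 3 applies.

**Corollary 2:** With the features (15), $X^*$ is never worse than $\widehat X$ on streams of integer sizes. Suppose also that the multisets of flow sizes of the $J=|K|$ keys are drawn independently from a common distribution with finite mean usage. Let $\rho$ be the least mean squared error per key attainable from the sample when that distribution is known. With the distribution and threshold fixed,
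$$\lim_{J\to\infty}\frac{\mathsf E\,R(X^*)}J=\rho .$$

*Proof:* The first statement is part of Theorem 3. By independence of the keys, the optimal correction is
$$\gamma(\sigma)=\mathsf E[\widehat X_c-X_c\mid\sigma].$$
It is square integrable, since $\mathsf E(\widehat X_c-X_c)^2\le\mathsf EX_c<\infty$.

For a finite set $\mathcal F$ of values of $\sigma$, the correction $\gamma\mathbf 1_{\mathcal F}$ has the form $\langle\theta,\phi_c\rangle$, with $\theta$ independent of $J$. Its error per key is $\rho+\mathsf E[\gamma^2;\sigma\notin\mathcal F]$.

Average (13) over the stream. Since $\mathsf EN=O(J)$, (14) bounds the remainder by $O(\sqrt J\log J)$. Divide by $J$, let $J\to\infty$, and then let $\mathcal F$ exhaust the possible values. The reverse inequality holds by the definition of $\rho$. ∎

### E. The order of the remainder

The factor $\sqrt M$ in (10) cannot be replaced by a smaller power of $M$. This holds even if we drop the requirement of never losing to $\widehat X$.

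Let each of $J$ keys independently have either no flow or one flow of size $1/2$, with equal probabilities. The posterior mean usage is $1/2$ for a seen key and $1/6$ for an unseen key. Every estimator therefore has average risk at least $J/24$.

Using orthonormal vectors, take $\phi_c=\mathbf e_{\rm seen}/4$ if a flow of size $1/2$ is sampled for $c$, and $\phi_c=(\mathbf e_{\rm unseen}+\mathbf e_c)/4$ otherwise. These features satisfy (7). Put $\theta_{\rm seen}=2$ and $\theta_{\rm unseen}=-2/3$. Put $\theta_c=-J^{-1/2}$ if key $c$ has a flow, and $\theta_c=J^{-1/2}$ if it has none. Then $\|\theta\|<3$. With $s=1/(4\sqrt J)$, the average risk of $\delta^\theta$ is
$$J\left[\tfrac12\left(\tfrac16-s\right)^2+\tfrac14\left(\tfrac13-s\right)^2\right]=\frac J{24}-\frac{\sqrt J}{12}+\frac3{64}.$$
All these streams have $M\le J/2$. On at least one of them, any given estimator trails the best $\delta^\theta$ with $\|\theta\|\le3$ by $\sqrt J/12-3/64$ or more.

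## VI. Other Sampling Settings and Related Work

*1) Resampling and dynamic control:* By Theorem 2 of [1], successive sampling with increasing thresholds acts as a single threshold sampler. Our results apply to its output if each record retains its original size. Theorems 2 and 3 also apply to each window of a controller that changes $z$ only between windows, by conditioning on the past. Earlier windows may then supply features.

*2) Other independent samples:* For inclusion probabilities $p_i$, Lemma 1 holds for the Horvitz–Thompson estimator with $a_i=x_i(1/p_i-1)$. The proofs of Theorems 2 and 3 use only this identity and $0<a_i\le1$. After scaling by a known upper bound on the $a_i$, they cover any independent sampling function, including independent $1$-in-$k$ packet sampling.

*3) Weighted sampling:* Priority sampling [7], its analysis by Szegedy [11], and VarOpt [8] pursue optimality among unbiased estimators. The closest use of bias in stream sampling is by Ahmed and Duffield [12]. They shrink estimated subgraph counts towards observed counts with a plug-in coefficient, and demonstrate gains experimentally. Theorem 2 also shrinks towards observed values, but it pools information across keys and has a guarantee on every stream. Theorem 1 shows that, in our model, such a guarantee cannot come from treating each key separately. Zong, Zhu and Zou [13] reduce error by raising small inclusion probabilities within the estimator.

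*4) Finite populations:* Classical admissibility theory assumes a known list of units. With such a list, the Horvitz–Thompson estimator of even one total can be inadmissible when the sample size is random [14]. On the other hand, Joshi showed that the sample means of any number of finite populations are jointly admissible [15]. Our collector has no list, and neither conclusion carries over: one or two sums are admissible, while three independent sums are not. The case of one sum and equal sizes is the estimation of a binomial number of trials, studied by Ghosh and Meeden [16].

*5) Poisson means:* When all flows are tiny, the sampled counts are approximately Poisson. Peng [17] proved that the usual estimator of Poisson means is admissible in two dimensions and inadmissible in three, using harmonic numbers for the improvement; see also [5], [18]. Theorem 2 follows the form of his estimator. The function $h$ and the exponential family used in (5) remove the approximation and allow arbitrary unknown flow sizes.

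*6) Empirical Bayes:* Learning corrections from the frequencies of counts goes back to Good [19] and Robbins [20]. Minimization of an unbiased risk estimate for Poisson means is developed by Jana, Polyanskiy, Teh and Wu [21], and by Brick, Han, Martínez León and Shen [22]. For structured Poisson problems, such as bounded means, their regret is smaller than our general remainder. A regret bound with a positive remainder does not, however, exclude losing to the unbiased estimator. Theorem 3 has no remainder against that estimator, needs no Poisson model, and allows features of any dimension.

## VII. Conclusions and Further Developments

Under independent threshold sampling, the usual renormalization cannot be uniformly improved for one or two subset sums. It can be for any report of rank three or more. For reports by key, the gain can be arbitrarily large, and a small part of it is enough to make a learned correction safe on every stream. All of this is done at the collector, without changing which records are sampled.

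We have not optimized the constants in Theorem 3 or tested the estimators on traffic traces. The learned term vanishes unless $\|b\|>12\sqrt N$, so it is intended for large samples. Our proofs also rely on independent selection. We leave open which reports can be improved under priority sampling or VarOpt, and what happens when error is measured relative to each key's usage.
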